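# A Short Analysis of the Iterative Auction for Graphical Valuations, with a Corrected Reset Rule for Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the main theorem of Candogan, Ozdaglar and Parrilo (2014). The theorem concerns graphical valuations whose weights are integers with a known upper bound. It states that a descending auction with bidder-specific node and edge prices reaches an efficient allocation and VCG payments at an ex-post perfect equilibrium. Our proof uses a payoff identity for the last round and an inequality for two-item bundles. It establishes the theorem as originally stated for every value graph that is not complete. On every complete graph we show that the original statement is false, because the auction can stall after a misreport. One added reset condition, which has no effect when bidders are truthful from the start, removes this exception. With it, the same proof gives the full theorem for all graphs.

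## 1 Introduction

An iterative auction alternates between posting prices and collecting demand reports until it can allocate the items. Candogan, Ozdaglar and Parrilo (2014), henceforth COP, designed such an auction for graphical valuations, in which the value of a bundle is a sum of weights on its items and on pairs of its items. Their main result (COP, Theorem 3.3) has two parts. First, truthful final reports yield prices that solve the pricing linear program for the whole market and for every market with one bidder removed. Second, truthful bidding is an ex-post perfect equilibrium, with an efficient allocation and Vickrey–Clarke–Groves (VCG) payments.

The original proof pairs the pricing program with an allocation program and checks complementary slackness. It then applies a general criterion for ex-post perfection (COP, Theorem 3.2). That criterion requires a deviator's payment to be a specified function of her bundle and her opponents' valuations, which calls for a further efficiency argument on the items she leaves behind. Two more lemmas address termination.

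Our main contribution is a proof that dispenses with the allocation program, the complementary slackness checks, the general criterion and the argument on the remaining items. It rests on two observations.

- Against truthful opponents, a bidder's final payoff is the realized welfare minus a constant. So she cannot improve on truthful bidding, provided truthful bidding ends the auction.
- If a bidder demands every single item, with surplus $\pi\ge0$, then her surplus for a pair is $2\pi+w_{ij}-p_{ij}$, and this is at most $\pi$. Here $w_{ij}$ and $p_{ij}$ are the weight and price term of the pair. On an edge of the value graph, this inequality bounds the price from below whatever the history. On a non-edge, it forces $\pi=0$.

The second observation also exposes an exception. A complete graph has no non-edge, and there the prices can come to rest with $\pi>0$. In this case the equilibrium claim of COP is false as printed, so we cannot prove it verbatim. We prove it after adding one clause to the reset rule: restart whenever some bidder's report omits the empty bundle. All other assertions of the theorem are proved for the unmodified auction. As in COP, weights are integers with a known upper bound throughout.

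**Outline:** Section 2 sets up the model. Section 3 describes the auction and states the main theorem. Section 4 shows that complete graphs need the correction, and Section 5 concludes. All proofs are in the appendix, and they rely on no outside results.

**Related literature:** The auction and the theorem are due to COP, whose proof is the only earlier one we know of. We take three ideas from their work. Prices equal to weights clear every market. Prices stay at or above weights during truthful play after a reset (their Lemma A.1, which we reprove). Finally, node prices should be shown to settle before edge prices, as in their informal discussion of the reset step. We have not seen the two-item argument, the counterexample or the correction elsewhere.

The link between pricing equilibria and linear programming is developed by Bikhchandani and Ostroy (2002), and our Lemma 3.1 is the standard welfare argument in that setting. Prices that clear the full market and all markets missing one bidder are called universal competitive equilibrium prices. Their use for computing VCG payments is due to Parkes (2002) and Mishra and Parkes (2007). Mishra and Parkes (2009) use them in descending auctions, and Lahaie and Lubin (2025) give a general linear programming treatment. Our payoff identity combines this payment formula with the classical incentive argument of Vickrey (1961), Clarke (1971) and Groves (1973). Ex-post perfection is used for dynamic auctions by Ausubel (2006).

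Other work on graphical valuations concerns simpler pricing rules. Candogan et al. (2015) give an auction for tree valuations. Candogan et al. (2018) and Brandenburg et al. (2021) study equilibria with anonymous prices.

## 2 Model and Preliminaries

There is a set $\mathcal N$ of $N\ge1$ items, a finite set $\mathcal M$ of bidders, and a *value graph* $G=(\mathcal N,E)$. A *cell* is a singleton $\{i\}$ or an edge $\{i,j\}\in E$. The letter $C$ always denotes a cell, and in subscripts we write $i$ and $ij$ for these two kinds of cells.

**Assumption 2.1.** Each bidder $m$ has a graphical valuation $v^m(S)=\sum_{C\subseteq S}w^m_C$ for $S\subseteq\mathcal N$. The weights $w^m_C$ are integers, the node weights $w^m_i$ are nonnegative, and no weight exceeds a known integer $\bar w$.

COP also assume that valuations are monotone. We will not need this.

Prices have the same form as valuations: $p^m(S)=\sum_{C\subseteq S}p^m_C$. The *surplus* of bidder $m$ for $S$ is $u^m(S)=v^m(S)-p^m(S)$, and she *demands* the bundles that maximize it. Her maximum surplus is nonnegative, since $u^m(\emptyset)=0$.

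A *market* is a set $L\subseteq\mathcal M$, and $\mathcal M-m$ is the market without $m$. An *allocation for $L$* is a family $\mu=(\mu^k)_{k\in L}$ of disjoint bundles. Its welfare and revenue are
$$v(\mu)=\sum_{k\in L}v^k(\mu^k),\qquad p(\mu)=\sum_{k\in L}p^k(\mu^k).$$

**Definition 2.1 (Efficiency and VCG payments).** Let $W(L)$ be the largest welfare of an allocation for $L$. An allocation attaining it is *efficient*. At an efficient allocation $\mu$ for $\mathcal M$, the *VCG payment* of bidder $m$ is $W(\mathcal M-m)-\sum_{k\ne m}v^k(\mu^k)$.

**Definition 2.2 (Pricing equilibrium).** Prices $p$ and an allocation $\mu$ for $L$ form a *pricing equilibrium for $L$* if every $k\in L$ demands $\mu^k$, and $\mu$ maximizes revenue among allocations for $L$.

The pricing program of a market $L$, called D2 in COP, has variables $p^k_C$, $\pi^k$ and $\pi^s$:
$$
\mathrm D(L):\qquad
\begin{aligned}
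\min\quad &\pi^s+\sum_{k\in L}\pi^k\\
\text{s.t.}\quad &\pi^k\ge v^k(S)-p^k(S)&&\text{for all }k\in L,\ S\subseteq\mathcal N,\\
&\pi^s\ge p(\mu)&&\text{for all allocations }\mu\text{ for }L.
\end{aligned}
$$
The constraints for empty bundles include $\pi^k,\pi^s\ge0$. Any prices $p$ *induce* a feasible solution, with $\pi^k=\max_S u^k(S)$ and $\pi^s=\max_\mu p(\mu)$.

**Definition 2.3 (Special optimal solution).** An optimal solution of $\mathrm D(\mathcal M)$ is *special* if, for every $m$, its components $(p^k,\pi^k)_{k\ne m}$ are part of an optimal solution of $\mathrm D(\mathcal M-m)$.

## 3 The Iterative Auction for Graphical Valuations

In this section we record the one property of pricing equilibria that we need. We then define the solution concept, describe the auction, and state the main theorem.

### 3.1 Pricing Equilibria

**Lemma 3.1.** *If $(p,\mu)$ is a pricing equilibrium for $L$, then $\mu$ is efficient for $L$, and the solution of $\mathrm D(L)$ induced by $p$ is optimal.*

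The lemma also yields the existence result of COP (their Theorem 3.1) for graphical valuations. We state it for completeness, although the proof of the main theorem does not use it.

**Corollary 3.1.** *For graphical valuations, a pricing equilibrium for $\mathcal M$ exists. The prices of any optimal solution of $\mathrm D(\mathcal M)$ form one with any efficient allocation. Moreover, the linear programming dual of $\mathrm D(\mathcal M)$, called LP2 in COP, has an integral optimal solution.*

### 3.2 Ex-post Perfect Equilibrium

In each round, every bidder $m$ reports a family $D^m$ of bundles. The report is *truthful* if it consists of exactly the bundles she demands at the current prices. A *history* is a finite sequence of report profiles after which the auction is still running, and a *strategy* specifies a report after each history. A bidder's payoff is her value for the bundle she receives minus her payment. As in COP, all payoffs are zero if the auction never ends.

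**Definition 3.1 (Ex-post perfect equilibrium).** Truthful bidding is an *ex-post equilibrium after a history $H$* if, for all valuations satisfying Assumption 2.1, no bidder gains by deviating from it after $H$ while the others follow it. It is an *ex-post perfect equilibrium* if this holds after every history.

The reports within $H$ are arbitrary. In particular, they may have pushed prices below the true weights.

### 3.3 The Auction and the Main Theorem

Table 1 restates the auction in Table 2 of COP. Conditions (a) and (b) of Step S4 form their reset rule, which we call the *original rule*. The *amended rule* also includes condition (c).

> **Table 1: The iterative auction.**
>
> **S1 (Start).** Set $p^m_C=\bar w$ and $\Psi^m=\emptyset$ for all bidders $m$ and cells $C$.
>
> **S2 (Query).** Collect the reports $D^m$. Say that an allocation $\mu$ for $L$ *clears* $L$ if $\mu^k\in D^k$ for all $k\in L$ and $\mu$ maximizes revenue among allocations for $L$. If some $\mu_0$ clears $\mathcal M$ and, for every $m$, some $\mu_m$ clears $\mathcal M-m$, choose any such allocations and go to S5.
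>
> **S3 (Lower prices).** For each bidder $m$ and item $i$, add $i$ to $\Psi^m$ if $\{i\}\in D^m$, and otherwise lower $p^m_i$ by one. Then lower $p^m_{ij}$ by one for each edge $\{i,j\}\subseteq\Psi^m$ with $\{i,j\}\notin D^m$.
>
> **S4 (Reset).** Go to S1 if, for some bidder $m$,
>
> - (a) some node price $p^m_i$ is negative; or
> - (b) some bundle in $D^m$ contains a cell that is not in $D^m$; or
> - (c) *(amended rule only)* $\emptyset\notin D^m$.
>
> Otherwise go to S2.
>
> **S5 (End).** Implement $\mu_0$ and charge each bidder $m$ the amount $\sum_{k\ne m}\big(p^k(\mu^k_m)-p^k(\mu^k_0)\big)$.

Steps S3 and S4 enter the proof of the theorem only through the next lemma.

**Lemma 3.2.** *Under Assumption 2.1, truthful bidding after a history $H$ ends the auction in each of the following cases:*

1. *$G$ is not complete;*
2. *the amended rule is used;*
3. *$H$ is empty or ends with a reset.*

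The idea is that an endless truthful run must come to rest. When it does, each bidder's node prices lie below her weights by her maximum surplus, and her edge prices lie above her weights by the same amount. Each of the three hypotheses makes that surplus zero. Prices then equal values, and all markets clear.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) For every graph and either rule, if the auction ends and the last reports are truthful, then the final prices induce a special optimal solution of $\mathrm D(\mathcal M)$.*

*(ii) Suppose that $G$ is not complete or that the amended rule is used. Then truthful bidding is an ex-post perfect equilibrium. After every history, it ends the auction with an efficient allocation and the associated VCG payments.*

*(iii) For every graph and either rule, truthful bidding is an ex-post equilibrium after any history that is empty or ends with a reset. From such a history it ends the auction with an efficient allocation and the associated VCG payments.*

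Parts (i) and (ii) have the conclusions of the two parts of Theorem 3.3 of COP. Part (iii) records what remains true for the original rule on complete graphs. The proof also shows that bidders who are truthful from the start never cause a reset, so the two rules have the same equilibrium path.

## 4 Complete Value Graphs

In this section we show that the hypothesis of Theorem 3.1(ii) cannot be dropped for any complete graph.

**Proposition 4.1.** *Let $G$ be complete and let the original rule be used. There is an instance with at most four bidders, $\bar w=2$, and nonnegative integer weights in which, after some history, truthful bidding never ends the auction and some bidder gains by deviating.*

Nonnegative weights give monotone valuations, so these instances meet all the assumptions of COP. In each of them, misreports drive a bidder's node prices one unit below her weights while her edge prices stay one unit above. She then demands exactly the bundles of size one or two. Her prices never move again, and the original rule does not detect the problem.

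The gap in the original proof is in Lemma A.2 of COP. Its proof takes from their Lemma A.1 the fact that prices are at least weights. That fact is established only for truthful play following a reset, and an arbitrary history need not lead to a reset. The correction is in keeping with their design, since footnote 7 of their paper allows other conditions to be used in Step S4.

## 5 Conclusions

For integer weights with a known upper bound, the analysis of the graphical auction reduces to a computation in the last round and a termination lemma. The original rule makes truthful bidding ex-post perfect in all instances exactly when the value graph is not complete. The amended rule does so for every graph.

**Costly delay:** The model lets a bidder force resets at no cost. It would be useful to know whether ex-post perfection can be retained with graphical prices when bidders discount their payoffs.

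## References

Ausubel, L. M. (2006). An efficient dynamic auction for heterogeneous commodities. *American Economic Review* 96(3), 602–629.

Bikhchandani, S. and J. M. Ostroy (2002). The package assignment model. *Journal of Economic Theory* 107(2), 377–406.

Brandenburg, M.-C., C. Haase and N. M. Tran (2021). Competitive equilibrium always exists for combinatorial auctions with graphical pricing schemes. arXiv:2107.08813.

Candogan, O., A. Ozdaglar and P. A. Parrilo (2014). Iterative auction design for graphical valuations. Part II: General graphs. Manuscript, August 23, 2014.

Candogan, O., A. Ozdaglar and P. A. Parrilo (2015). Iterative auction design for tree valuations. *Operations Research* 63(4), 751–771.

Candogan, O., A. Ozdaglar and P. A. Parrilo (2018). Pricing equilibria and graphical valuations. *ACM Transactions on Economics and Computation* 6(1). doi:10.1145/3175495.

Clarke, E. H. (1971). Multipart pricing of public goods. *Public Choice* 11, 17–33.

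Groves, T. (1973). Incentives in teams. *Econometrica* 41(4), 617–631.

Lahaie, S. and B. Lubin (2025). Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Mishra, D. and D. C. Parkes (2007). Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory* 132(1), 335–366.

Mishra, D. and D. C. Parkes (2009). Multi-item Vickrey–Dutch auctions. *Games and Economic Behavior* 66(1), 326–347.

Parkes, D. C. (2002). Price-based information certificates for minimal-revelation combinatorial auctions. In *Agent-Mediated Electronic Commerce IV*. Springer.

Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16(1), 8–37.

## A Proofs

The first three proofs make up the entire proof of the main theorem.

**Proof of Lemma 3.1.** Take any feasible solution of $\mathrm D(L)$ and any allocation $\nu$ for $L$. Adding the constraint for $\nu$ to the constraints for the bundles $\nu^k$ cancels the prices and gives
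$$\pi^s+\sum_{k\in L}\pi^k\ \ge\ v(\nu).\tag{1}$$
For the solution induced by $p$ and for $\nu=\mu$, all of these constraints are tight. Hence this solution minimizes the left side of (1), and $\mu$ maximizes the right side. $\square$

**Proof of Lemma 3.2.** Suppose that truthful bidding after $H$ continues forever. We consider one bidder at a time, omit her superscript, and write $\pi\ge0$ for her current maximum surplus.

*Step 1: A bidder who has been truthful since the last execution of S1 has $\pi=0$ and causes no reset.* Just after S1,
$$p_C\ge w_C\ \text{ for all cells }C,\qquad p_i=w_i\ \text{ for all }i\in\Psi.\tag{2}$$
While (2) holds, $\pi=0$, and she demands $S$ exactly when $p_C=w_C$ for all $C\subseteq S$. So S3 adds $i$ to $\Psi$ only if $p_i=w_i$. It also lowers only prices that exceed their weights, since an edge with both ends in $\Psi$ is undemanded only if $p_{ij}>w_{ij}$. By integrality, (2) persists. Thus $p_i\ge w_i\ge0$, and her reports contain $\emptyset$ and are closed under taking subsets. None of (a), (b), (c) can hold for her.

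*Step 2: Prices come to rest.* By Step 1, at most one reset occurs after $H$. Once resets have ceased, node prices are nonincreasing integers, and they are nonnegative by (a). So they are eventually constant. By S3, from then on every singleton is demanded and $\Psi=\mathcal N$. Hence $w_i-p_i=\pi$ for all $i$, and any two distinct items satisfy
$$\pi\ \ge\ u(\{i,j\})\ =\ 2\pi+w_{ij}-p_{ij},\tag{3}$$
where $w_{ij}=p_{ij}=0$ if $\{i,j\}\notin E$. In particular $p_{ij}\ge w_{ij}$, so the edge prices are eventually constant too. By S3, every edge is then demanded, so (3) is tight on edges. Therefore
$$p_i=w_i-\pi\ \text{ for all items},\qquad p_{ij}=w_{ij}+\pi\ \text{ for all edges}.\tag{4}$$

*Step 3: At rest, $\pi=0$.* In case 1, apply (3) to a non-edge. In case 2, the absence of resets means that $\emptyset$ is demanded. In case 3, use Step 1.

By (4), every bidder's prices now equal her weights, so she demands every bundle. Each market is then cleared by any revenue-maximizing allocation, and S2 ends the auction. This is a contradiction. $\square$

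**Proof of Theorem 3.1.** (i) With truthful reports, an allocation that clears a market forms a pricing equilibrium for it with the current prices. By Lemma 3.1, the final prices induce optimal solutions of $\mathrm D(\mathcal M)$ and of every $\mathrm D(\mathcal M-m)$. The induced $\pi^k$ does not depend on the market, so the solution of $\mathrm D(\mathcal M)$ is special.

(ii) and (iii) Fix a history covered by the statement and a bidder $m$, and let her opponents be truthful from then on. Suppose that the auction ends, with $m$ using any strategy. By Lemma 3.1, $v(\mu_m)=W(\mathcal M-m)$. Each $k\ne m$ demands both $\mu^k_m$ and $\mu^k_0$, so these bundles differ in price by exactly their difference in value. The payment of $m$ is therefore
$$\sum_{k\ne m}\big(v^k(\mu^k_m)-v^k(\mu^k_0)\big)=W(\mathcal M-m)-\sum_{k\ne m}v^k(\mu^k_0),\tag{5}$$
and her payoff is
$$v(\mu_0)-W(\mathcal M-m)\ \le\ W(\mathcal M)-W(\mathcal M-m).\tag{6}$$
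The right side is nonnegative, because $m$ can be allocated $\emptyset$. So it also bounds her payoff when the auction never ends.

If $m$ is truthful as well, the auction ends by Lemma 3.2, and $\mu_0$ is efficient by Lemma 3.1. Then (5) is her VCG payment and (6) holds with equality. No deviation pays more. $\square$

**Proof of Corollary 3.1.** Let $\mu$ be efficient for $\mathcal M$. At $p=w$ every bundle is demanded and revenue equals welfare, so $(w,\mu)$ is a pricing equilibrium. By Lemma 3.1, $\mathrm D(\mathcal M)$ has optimal value $v(\mu)$. Any optimal solution thus makes (1) tight for $\nu=\mu$. Every constraint added to obtain (1) is then tight, so the prices of that solution form a pricing equilibrium with $\mu$.

Finally, give those constraints multiplier one and all others multiplier zero. Each of $\pi^k,\pi^s$ is used once and the prices cancel, so these multipliers are feasible in the dual of $\mathrm D(\mathcal M)$. Their value is $v(\mu)$, so they are optimal. $\square$

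**Proof of Proposition 4.1.** Let $\bar w=2$. Call a bidder *stuck* if all her weights are $1$, her node prices are $0$ and her edge prices are $2$. Since $G$ is complete, her surplus for $s$ items is $s-\binom s2$. She therefore demands exactly the bundles of size one or two. Her truthful report changes none of her prices and triggers neither (a) nor (b). A bidder with all weights $1$ becomes stuck by reporting $\{\emptyset\}$ in the first two rounds, provided the auction neither ends nor resets in those rounds. These two reports cause no reset themselves.

*Case $N\ge3$.* Bidder 1 has all weights $1$ and reports $\{\emptyset\}$ twice. Bidder 2 has all weights $0$ and is always truthful, so he causes no reset, by Step 1 of the proof of Lemma 3.2. In the first two rounds, and while bidder 1 is stuck, the only revenue-maximizing allocation for the market $\{1\}$ gives her $\mathcal N$. This bundle is in neither her first two reports nor her later truthful ones. So the auction survives the first two rounds, truthful bidding after this history never ends it, and her payoff is $0$.

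Meanwhile, bidder 2's node prices and then his edge prices fall to $0$, after which he demands every bundle. If bidder 1 then reports $\{\mathcal N\}$, all three markets clear. She receives $\mathcal N$, pays nothing, and obtains $v^1(\mathcal N)>0$.

*Case $N\le2$.* Bidder 1 has all weights $2$ and is truthful, so her prices stay at $2$. Bidders 2, 3 and 4 have all weights $1$ and report $\{\emptyset\}$ twice. The market $\{2,3,4\}$ does not clear in these two rounds, because its node prices are positive. Afterwards its three bidders are stuck. Each demands only nonempty bundles and there are at most two items, so this market cannot clear before a reset. Truthful bidding after this history thus never ends the auction, and bidder 1 gets $0$.

If she instead reports $\{\emptyset\}$ three times, her node prices reach $-1$ and the auction resets. By Theorem 3.1(iii), bidding truthfully from then on gives her $W(\mathcal M)-W(\mathcal M-1)$. This equals $2-1=1$ for $N=1$ and $6-3=3$ for $N=2$. $\square$
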